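# Online Distributed Optimization With Pseudoconvex-Sum Cost Functions: Minimax Regret and a Transition at Dimension Five

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, the minimax dynamic regret of online distributed optimization when the local costs are smooth, their sum is merely pseudoconvex, and each message has $b$ bits. For a fixed number of agents in dimension $m$, over $B$-strongly connected time-varying directed graphs, the regret after $T$ rounds is of order $K+T(K/(bT))^{4/(m-1)}$. Here $K=B(1+\Theta)$, and $\Theta$ bounds the path length of the minimizers. Thus one bit per round attains the centralized rate exactly when $m\le5$, and the regret is linear once $m$ exceeds $\log_2(bT)+1$. The result rests on a second one: minimizing a pseudoconvex sum to accuracy $\epsilon$ takes $\epsilon^{-(m-1)/4}$ bits, again up to logarithms. Pseudoconvex sums are therefore exponentially harder for a network than convex sums, although one cutting-plane method solves both when exact gradients are available.**

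***Index Terms*—Communication complexity, dynamic regret, multiagent systems, online distributed optimization, pseudoconvexity.**

## I. Introduction

In distributed optimization, a network of agents minimizes a sum of costs, each known to one agent. In the online version the costs change, and they are revealed only after decisions are made. Performance is then measured by the dynamic regret, which compares each decision with the current minimizer. Bounds are stated in terms of the horizon $T$ and the path length $\Theta_T$ of the minimizers.

For convex costs, distributed mirror descent has regret $O(\sqrt{T(1+\Theta_T)})$ [2]. For smooth strongly convex costs, bounds linear in $\Theta_T$ are known, with an additional gradient-variation term [3] or with several consensus steps per round [4]. Compressed communication is studied for convex costs in [5]. Centralized results for nonconvex costs, such as [6] and [7], assume a quantitative relation between gradients and suboptimality.

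Lu, Jing, and Wang [1] studied a different model. Their local costs are arbitrary smooth functions, and only the sum is assumed to be strongly pseudoconvex. They obtained regret $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$, with a constant that diverges as the modulus of strong pseudoconvexity tends to zero. They asked how low the regret can be and whether more general nonconvex costs can be handled, and they named bandwidth constraints as a further issue.

It is natural to expect that the modulus can be dropped. Every nonzero gradient of a pseudoconvex function gives a valid cutting plane. With exact gradients, the center-of-gravity method therefore needs $O(m\ln(1/\epsilon))$ steps, just as for convex functions. For convex sums the gradients can be rounded, and polylogarithmically many bits suffice [8]. For pseudoconvex sums, however, the local gradients can nearly cancel far from the minimizer. Exponential communication lower bounds are known for unstructured nonconvex sums [9, Appendix A] and for local search [10], but those instances are not pseudoconvex.

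In this paper, we show that pseudoconvex sums have a complexity of their own. Their minimization takes $\epsilon^{-(m-1)/4}$ bits, up to logarithms. This is exponential in the dimension, yet smaller than the square root of the $\epsilon^{-m/2}$ bits used by grid search. We then determine the minimax dynamic regret simultaneously in the horizon, the path length, the bandwidth, and the connectivity period. The lower bounds hold for all randomized algorithms, and the upper bounds hold even for quasiconvex sums. To our knowledge, neither side of either characterization was known.

Several tools are borrowed. The lower bound uses set disjointness [11], [12], as [9] does, and the encoding of sets by points in convex position goes back to [13]. The upper bound adapts the polytope approximation of Dudley [14] and of Bronshtein and Ivanov [15]. The online algorithm uses convex body chasing [16], [17], whose connection with dynamic regret appears in [18], and the standard device of sampling one round per block. The new steps are the construction of hard pseudoconvex sums, a search that finds a hidden descent point from averages over a sublevel set, and a scheme that charges communication to the distance moved.

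Section II collects preliminaries. Section III gives the model and the algorithm. Section IV states and proves the main results, Section V illustrates them, and Section VI concludes. Two lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B(x,s)$ is the closed ball with center $x$ and radius $s$. A convex body is a compact convex set with nonempty interior. A $\lambda$-net of a set is a subset that comes within distance $\lambda$ of each of its points. An $\epsilon$-minimizer of $f$ on $Y$ is a point $y\in Y$ with $f(y)\le\min_Yf+\epsilon$. Throughout, there are $n\ge2$ agents, the dimension is $m\ge2$, and
$$\alpha=(m-1)/4 .$$
The letter $C$ and the symbol $O(\cdot)$ hide constants that depend only on $m$ and $n$.

## II. Preliminaries

### A. Pseudoconvex Analysis

*Definition 1:* Let $f$ be differentiable on a convex set $X$. It is *pseudoconvex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. It is *strongly pseudoconvex* with modulus $\mu>0$ if the same condition implies $f(y)\ge f(x)+\frac\mu2\|y-x\|^2$. It is *quasiconvex* if all its sublevel sets are convex.

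Pseudoconvex functions are quasiconvex [19]. We write $S(x)=\{y\in X:f(y)\le f(x)\}$. If $f$ is quasiconvex, differentiation along a segment gives
$$\langle\nabla f(x),y-x\rangle\le0\qquad\text{for all }y\in S(x).\tag{1}$$

### B. Basic Graph Theory

The agents $1,\dots,n$ communicate over directed graphs $\mathcal G(t)$, $t=1,2,\dots$. In each round, every agent sends one word of $b\ge1$ bits to its current out-neighbors. The rounds $(k-1)B+1,\dots,kB$ form the $k$th *window*.

*Assumption 1:* The union of the graphs in each window is strongly connected.

A designated agent can then broadcast a word using any $n-1$ windows. The other agents start with the zero word. Everyone repeatedly sends its word and replaces it by the bitwise OR with those received. In each window at least one more agent learns the word, until all know it. No weights or knowledge of the graphs are needed.

### C. Three Known Results

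*Lemma 1 (see [20]):* A closed half-space whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.

*Lemma 2 (see [16, Theorem 1.1]):* There is a deterministic online rule, called the *chaser*, with the following property. Given $z_0\in\mathbb R^m$ and nonempty compact convex sets $H_1,H_2,\dots$, revealed one at a time, it selects $z_k\in H_k$ so that
$$\sum_{k\le l}\|z_k-z_{k-1}\|\le m\sum_{k\le l}\|y_k-y_{k-1}\|$$
for every $l$ and every sequence with $y_0=z_0$ and $y_k\in H_k$.

*Lemma 3 (see [11], [12]):* Two players hold sets $A,A'\subset\{1,\dots,N\}$ with $|A\cap A'|\le1$. Deciding whether the sets intersect, with shared randomness and error probability at most $1/3$, requires $c_0N$ bits, where $c_0>0$ is an absolute constant.

## III. Problem Formulation

### A. Online Distributed Optimization

In round $t$, agent $i$ selects $x_i(t)\in X$, then receives the function $f_i^t$, and then communicates. The common objective is
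$$\min_{x\in X}f^t(x),\qquad f^t=\sum_{i=1}^nf_i^t .\tag{2}$$
For a choice of minimizers $x^*(t)$, the dynamic regret and the path length are
$$\mathcal R_i(T)=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(x^*(t))\big),\qquad \Theta_T=\sum_{t=1}^{T-1}\|x^*(t+1)-x^*(t)\|.\tag{3}$$

*Assumption 2:* $X\subset\mathbb R^m$ is a convex body of diameter at most one, and it contains $\mathbb B(0,r)$ with $r>0$.

*Assumption 3:* Each local cost is *admissible*: it is twice continuously differentiable, and its gradient and Hessian have norm at most $1/n$ on $X$.

*Assumption 4:* Each sum $f^t$ is pseudoconvex on $X$.

The numerical bounds only fix the scale. They imply that a sum $f$ of admissible costs is 1-Lipschitz and that, for $x,y\in X$ and $\theta\in[0,1]$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2,\tag{4}$$
$$f((1-\theta)x+\theta y)\le(1-\theta)f(x)+\theta f(y)+\tfrac\theta2\|y-x\|^2.\tag{5}$$

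The agents know $X,n,B,b,T$ and their own labels. They may share a random seed, and local computation is unrestricted. Decisions and messages are Borel functions of the seed, the received words, and the agent's own past costs, regarded as elements of $C^1(X)$. The minimax regret is
$$\mathcal R^*=\inf_{\text{algorithms}}\ \sup\ \max_i\ \mathbb E\,\mathcal R_i(T).$$
The supremum is over all graph and cost sequences, fixed in advance, that satisfy Assumptions 1–4 and admit minimizers with $\Theta_T\le\Theta$.

We also consider the static problem, in which agent $i$ holds one admissible cost $f_i$. In a *protocol*, the agents announce bits to each other. The seed and the earlier bits determine who speaks next, and the same measurability convention applies. The *length* of a protocol is the largest number of bits that it announces on admissible costs.

### B. Chasing-Based Online Distributed Algorithm

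We may assume that every local cost vanishes at the origin. A *query* asks for a value of the sum $f$, a partial derivative, or an average of finitely many values. Each agent rounds the corresponding number for its own cost and broadcasts it. With $O(\ln(1/\xi))$ bits, all agents obtain the same answer, with error at most $\xi$. A *stage* is a batch of queries that are made together.

Two deterministic routines will be built from queries. Both act on a quasiconvex sum $f$ and a convex body $Y\subset X$.

- $\mathrm{Min}(Y,\epsilon)$ returns an $\epsilon$-minimizer of $f$ on $Y$.
- $\mathrm{Proj}(Y,x,p,\gamma)$, for $x\in Y$ and $p\in\mathbb R^m$, returns a point $z\in Y$ and a compact convex set $H$ such that
$$S(x)\cap Y\subset H\subset Y,\qquad f(z)\le f(x)+\gamma,\qquad\|z-p\|\le\operatorname{dist}(p,H)+\gamma.\tag{6}$$

Let $L=\lceil\log_2T\rceil$ and $\mathcal D=\{2^{-1},\dots,2^{-L}\}$. The algorithm runs one *thread* for each pair $(s,\epsilon)\in\mathcal D^2$ with $\epsilon\le s$. There are $J\le L^2$ threads, and they use the windows in cyclic order.

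All agents run identical copies of the chaser, started at the origin. In round $t$ they all play its current position $x(t)$. Thread $(s,\epsilon)$ divides time into *periods* of $d(s,\epsilon)$ rounds, and does the following in period $k+1$, for $k\ge1$.

1. Agent 1 draws a round $\tau$ uniformly from period $k$ and broadcasts it.
2. The agents compute $y=\mathrm{Min}\big(X\cap\mathbb B(x(\tau),2s),\epsilon/4\big)$ for the sum $f^\tau$.
3. They compute $(z,H)=\mathrm{Proj}(X,y,x(\tau),\epsilon/4)$ for the same sum.
4. At the end of the period, they submit $H$ to the chaser.

The number $d(s,\epsilon)$ is the least multiple of $JB$ that always suffices for Steps 1–3. Simultaneous requests are served in a fixed order.

*Remark 1:* The algorithm needs neither $\Theta$ nor a modulus. It saves communication at the expense of local work: agents store past costs, and a routine may evaluate them at $T^{O(m)}$ points. By comparison, the method of [1] uses one gradient per round and sends exact real vectors.

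## IV. Main Results

*Theorem 1:* Let $T\ge2$ and $K=B(1+\Theta)\le T$. Under Assumptions 1–4,
$$\frac{c\,r^2}{n}\,\Psi\ \le\ \mathcal R^*\ \le\ C\,\Psi\ln^{10}T,\qquad \Psi=K+T\Big(\frac{K}{bT}\Big)^{4/(m-1)},\tag{7}$$
where $c>0$ is an absolute constant. The algorithm of Section III-B attains the upper bound, even if the sums are only quasiconvex.

*Theorem 2:* Under Assumptions 2 and 3, the following statements hold for the static problem.

(i) For $0<\epsilon\le1/2$, a deterministic protocol of length $O(\epsilon^{-(m-1)/4}\ln^4(1/\epsilon))$ finds an $\epsilon$-minimizer of every quasiconvex sum.

(ii) Let $0<\epsilon\le\epsilon_0=c_1r^2/n$, where $c_1>0$ is an absolute constant. Suppose that agent 2 outputs an $\epsilon$-minimizer with probability at least $1/2$ whenever the sum is strongly pseudoconvex with some positive modulus. Then the protocol has length at least $(\epsilon_0/\epsilon)^{(m-1)/4}$. This remains true if agents $2,\dots,n$ are merged into one player.

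A single learner who receives $f^t$ after each round has regret $O(1+\Theta_T)$, by chasing the sets of minimizers. Theorem 1 says when a network can match this. Up to logarithms, it has three consequences.

- For $m\le5$, the minimax regret is $K$, and one bit per round attains it.
- For $m\ge6$ and fixed $b$, it is $T^{(m-5)/(m-1)}K^{4/(m-1)}$. To reduce it to $K$, a bandwidth of $(T/K)^{(m-5)/4}$ bits per round is necessary and sufficient.
- For $m\ge1+\log_2(bT)$, it is at least $cr^2T/(16n)$. The proof shows this even for costs that never change.

In every fixed dimension, the regret is sublinear as soon as $\Theta_T\le T/\ln^CT$. The bound of [1] needs $\Theta_T=o(\sqrt T/\ln T)$. For $m\le16$, (7) is of smaller order than that bound, without any modulus. For $m\ge18$, (7) shows that the rate of [1] cannot hold uniformly in the modulus over links of fixed bandwidth.

The proofs use two lemmas. The first gives the cost of the routines.

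*Lemma 4:* Let $f$ be a quasiconvex sum of admissible costs, and let $0<\gamma,\epsilon\le1/2$.

(i) $\mathrm{Proj}(Y,x,p,\gamma)$ can be implemented with $O(\ln^2(1/\gamma))$ queries of $O(\ln(1/\gamma))$ bits.

(ii) If $Y$ lies in a ball of radius $s\le1$, then $\mathrm{Min}(Y,\epsilon)$ can be implemented in $O(\ln^3(1/\epsilon))$ stages. Each stage has $O(1+(s^2/\epsilon)^\alpha)$ queries of $O(\ln(1/\epsilon))$ bits.

*Proof:* See Appendix A. ■

The second lemma places many wells around a sphere, in such a way that convex terms can neutralize all but one of them.

*Lemma 5:* Let $0<h\le1/8$. There exist $N\ge(64h)^{-(m-1)/2}$ disjoint ellipsoids $E_j\subset\mathbb B(0,2)$, quadratic polynomials $q_j$, a $C^2$ function $\omega$, and smooth convex functions $D_A$ for $A\subset\{1,\dots,N\}$, with the following properties.

(i) Each of $q_j,\omega,D_A$ has Hessian norm at most 4 on $\mathbb R^m$ and gradient norm at most 4 at the origin.

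(ii) If $A\cap A'=\{k\}$ and $\gamma>0$, then $D_A+D_{A'}-\omega+\gamma q_k$ is strongly pseudoconvex on $\mathbb R^m$. Its minimum is $-h^2/54$, and it is positive outside $E_k$.

*Proof:* See Appendix B. ■

*Proof of Theorem 2:* Part (i) is Lemma 4(ii) with $Y=X$ and $s=1$.

For (ii), let $N_0$ be a large absolute constant, and set
$$h_0=\frac1{64N_0^2},\qquad\kappa=\frac{r^2}{80n},\qquad\epsilon_0=\frac{\kappa h_0^2}{54}.$$
Define $h\le h_0$ by $\epsilon=\kappa h^2/54$. Lemma 5 gives $N\ge N_0(\epsilon_0/\epsilon)^\alpha$ ellipsoids.

Let $\pi$ be uniformly distributed on the polynomials of degree at most two that satisfy $|\pi(0)|<1$, $\|\nabla\pi(0)\|<1$, and $0\prec\nabla^2\pi\prec I$. These form a bounded open subset of a finite-dimensional space. For $0\le\gamma\le1$, put
$$g_1=D_A-\omega-\pi+\gamma q_k,\qquad g_2=D_{A'}+\pi.\tag{8}$$
Give agents 1 and 2 the costs $f_i(x)=\kappa g_i(2x/r)$, and give the others the zero cost. By Lemma 5(i), the Hessian norms are at most $52\kappa/r^2$. The gradient norms on $X$ are at most $26\kappa/r+52\kappa/r^2\le1/n$. Hence the costs are admissible.

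Take a protocol of length $\ell$ with the stated guarantee. Say that its output $x$ *points to* $j$ if $2x/r\in E_j$. Fix $A,A'$ with $A\cap A'=\{k\}$. For $\gamma>0$, Lemma 5(ii) shows that the sum is strongly pseudoconvex and that every $\epsilon$-minimizer points to $k$. Thus the output points to $k$ with probability at least $1/2$.

We claim that this also holds for $\gamma=0$, when the probability includes $\pi$. Fix the seed. The behavior of agent 1 is a table that assigns a next bit to each string of fewer than $\ell$ bits. There are finitely many such tables. Since $A$ is fixed, the table is a measurable function $\sigma$ of the polynomial $-\pi+\gamma q_k$. Translation is continuous in $L^1$. Applying this to the indicators of the level sets of $\sigma$, within a bounded region, gives
$$\mathbb P_\pi\big[\sigma(-\pi+\gamma q_k)\ne\sigma(-\pi)\big]\to0\qquad\text{as }\gamma\to0.$$
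The other costs do not depend on $\gamma$, so equal tables produce equal outputs of agent 2. Dominated convergence over the seed proves the claim.

For $\gamma=0$, the costs (8) do not involve $k$. Two players holding $A$ and $A'$ can therefore draw $\pi$ from their shared randomness and simulate the protocol. The second player then names the index pointed to, if it belongs to $A'$, and the first says whether it belongs to $A$. Two independent repetitions detect a unique common element with probability at least $3/4$, and never report one for disjoint sets. By Lemma 3,
$$2\ell+2\log_2(N+1)+4\ge c_0N.$$
If $N_0$ is large enough, then $\ell\ge c_0N/4\ge(\epsilon_0/\epsilon)^\alpha$. ■

*Proof of Theorem 1:* We first prove the upper bound. By Section II-B, a stage of $Q$ queries of $O(L)$ bits takes $O(1+QL/b)$ windows. Each thread owns one window in $J$. Lemma 4 therefore yields
$$d(s,\epsilon)\le CBL^6\big(1+(s^2/\epsilon)^\alpha/b\big).\tag{9}$$

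*Movement of the chaser.* By (6), a request computed from round $\tau$ contains $x^*(\tau)$. Consider a path that starts at the origin and follows $x^*(t)$. Whenever such a request arrives at the end of round $t$, the path visits $x^*(\tau)$ and returns to $x^*(t)$. The interval $[\tau,t]$ lies within two consecutive periods of the thread. Hence the detours for one thread have total length at most $4\Theta$. By Lemma 2, the total movement $\Lambda$ of the chaser always satisfies
$$\Lambda\le m(1+\Theta+4J\Theta)\le5mL^2(1+\Theta).\tag{10}$$

*Counting bad rounds.* Let $V_t(s)$ be the minimum of $f^t$ on $X\cap\mathbb B(x(t),s)$. Call round $t$ *bad* for thread $(s,\epsilon)$ if $V_t(s)-V_t(2s)\ge\epsilon$. Let $Z(s,\epsilon)$ be the number of such rounds.

Suppose that the thread samples a bad round $\tau$ from period $k$. The point $z$ of Step 3 satisfies
$$f^\tau(z)\le V_\tau(2s)+\epsilon/2<V_\tau(s).$$
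Thus $\|z-x(\tau)\|>s$, and (6) gives $\operatorname{dist}(x(\tau),H)\ge s/2$. The chaser must then move at least $s/2$ during periods $k$ and $k+1$. Consequently, at most $4\Lambda/s$ of this thread's requests come from bad rounds.

Write $d=d(s,\epsilon)$. The sample is drawn after period $k$ has ended. Its conditional probability of being bad is therefore the number of bad rounds in that period divided by $d$. All but at most $2d$ rounds lie in periods whose request is submitted by time $T$. With (9) and (10), we obtain
$$\mathbb EZ(s,\epsilon)\le2d+\frac{4d\,\mathbb E\Lambda}{s}\le\frac{CL^8K}{s}\Big(1+\frac{(s^2/\epsilon)^\alpha}{b}\Big).\tag{11}$$

*Summing over scales.* Lipschitz continuity gives $f^t(x(t))-V_t(2^{-L})\le2^{-L}$ and $0\le V_t(s)-V_t(2s)\le s$. Also, $V_t(1)=\min_Xf^t$. Every $u\in[0,1/2]$ is at most $2^{-L}$ plus the sum of all $\epsilon\in\mathcal D$ with $\epsilon\le u$. Telescoping over $s\in\mathcal D$ now gives
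$$\mathbb E\mathcal R_i(T)\le L+1+\sum_{(s,\epsilon)}\epsilon\,\mathbb EZ(s,\epsilon).\tag{12}$$
Since $Z\le T$ and $\epsilon\le s$, (11) implies
$$\epsilon\,\mathbb EZ(s,\epsilon)\le CL^8\Big(K+\min\big\{\epsilon T,\ K\epsilon^{1-\alpha}s^{2\alpha-1}/b\big\}\Big).$$
If $\alpha\le1$, then $\epsilon^{1-\alpha}s^{2\alpha-1}\le s^\alpha\le1$, so the minimum is at most $K$. If $\alpha>1$, it is at most
$$(\epsilon T)^{1-1/\alpha}\big(K\epsilon^{1-\alpha}/b\big)^{1/\alpha}=T\big(K/(bT)\big)^{1/\alpha}.$$
The sum in (12) has at most $L^2$ terms, which proves the upper bound.

For the lower bound, fix any algorithm. Let $\mathcal G(t)$ be a directed ring when $B$ divides $t$, and let it have no edges between distinct agents otherwise. Put $R=\lfloor1+\Theta\rfloor$, so that $K/2\le BR\le T$. A cost sequence that changes at most $R-1$ times admits minimizers with $\Theta_T\le\Theta$.

*The first term.* Fix a unit vector $e$. In each of the first $R$ windows, give agent 1 the cost $\|x\mp re\|^2/(2n)$, with a fresh uniform sign. Keep the last cost afterwards, and give the others zero. The decisions of agent 2 in a window are independent of that window's sign. Its expected regret is thus at least $BRr^2/(2n)\ge Kr^2/(4n)$. The same bound holds for some fixed sequence of signs.

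*The second term.* Take $R$ consecutive blocks of length $\Delta=B\lfloor T/(BR)\rfloor$, so that $R\Delta\ge T/2$. Put
$$\epsilon=\epsilon_0\big(K/(5bT)\big)^{1/\alpha}.$$
We choose the costs block by block, keeping them constant within each block and after the last one.

Once the earlier blocks are fixed, the algorithm defines a protocol between agent 1 and the other agents, merged into one player. Its inputs are the costs of the current block. Its output is the decision of agent 2 in a uniformly random round of that block. Both players can simulate the earlier blocks from the seed, so the length of the protocol is at most
$$2b\Delta/B\le4bT/K<(\epsilon_0/\epsilon)^\alpha.$$
By Theorem 2(ii), there are admissible costs with strongly pseudoconvex sum for which the output is an $\epsilon$-minimizer with probability less than $1/2$. Use these costs in the block. They contribute at least $\Delta\epsilon/2$ to the expected regret of agent 2.

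The total is at least $T\epsilon/4$. Since $5^{-1/\alpha}\ge5^{-4}$, the larger of the two lower bounds gives (7) with an absolute constant $c$. ■

*Remark 2:* Only one local cost in (8) is nonconvex. The hard sums are strongly pseudoconvex, but their modulus depends on the protocol and may be extremely small. The lower bounds thus concern the pseudoconvex class, or guarantees that are uniform in the modulus. They make no claim about a class with a fixed positive modulus.

## V. Example

A simpler, quasiconvex version of the hard instance shows where dimension five comes from. The unit ball contains on the order of $h^{-(m-1)/2}$ disjoint caps $\{\langle u_j,x\rangle\ge1-h\}$, where the $u_j$ are unit vectors. On this ball, let
$$\chi_j(x)=\frac{\max\{\langle u_j,x\rangle-1+h,\,0\}^3}{h},\qquad f_1=\sum_{j\notin A}\chi_j,\qquad f_2=-\sum_{j\in A'}\chi_j .$$
Both Hessians have norm at most 6. Suppose that $A\cap A'=\{k\}$. The sublevel sets of $f_1+f_2$ at negative levels are caps around $u_k$ or empty. Its other sublevel sets are those of the convex function $\sum_{j\notin A\cup A'}\chi_j$. Hence the sum is quasiconvex, with a single well of depth $h^2$.

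Locating the well amounts to finding the common element of $A$ and $A'$. At one bit per round this takes about $h^{-(m-1)/2}$ rounds, each costing regret $h^2$. One relocation of the minimizer therefore costs about $h^{(5-m)/2}$. This stays bounded as $h\to0$ exactly when $m\le5$.

## VI. Conclusion

For smooth costs with a pseudoconvex sum, we have determined both the bit complexity of minimization and the minimax dynamic regret, up to logarithmic factors. A network with one-bit messages matches a centralized learner up to dimension five. In higher dimensions, limited bandwidth causes a polynomial loss that no algorithm avoids.

The exact logarithmic factors and the optimal dependence on the number of agents remain open. We also do not know whether a deterministic online algorithm can attain (7).

## Appendix

### A. Proof of Lemma 4

We first show how to obtain a valid cut from rounded data.

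*Lemma 6:* Let $x,z\in X$, $0<\gamma\le1/2$, and $\rho=\gamma^2/64$. With $O(\ln(1/\gamma))$ queries of $O(\ln(1/\gamma))$ bits, the agents can do one of the following:

- certify that $f(z)\le f(x)+\gamma$;
- find a closed half-space that has $z$ on its boundary and contains $\mathbb B(y,\rho)$ for every $y\in S(x)$.

*Proof:* Let $\varphi(t)=f(x+t(z-x))$, so that $|\varphi'|,|\varphi''|\le1$. Estimate $\varphi(1)-\varphi(0)$ within $\gamma/8$. This either gives the certificate or shows that the difference is at least $3\gamma/4$.

In the second case, put $\bar\varphi=\max\{\varphi,\varphi(0)\}$. Its mean slope on $[0,1-\gamma/4]$ is at least $\gamma/2$. Bisect this interval $k=\lceil\log_2(8/\gamma)\rceil$ times. At each step, estimate the mean slopes of $\bar\varphi$ on both halves within $\gamma/(16k)$, and keep the half with the larger estimate. All intervals have length at least $\gamma/32$, so $O(\ln(1/\gamma))$ bits per value suffice.

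Each step lowers the mean slope by at most $\gamma/(8k)$. The final interval $[t',t]$ thus has length at most $\gamma/8$ and mean slope at least $3\gamma/8$. Since $\bar\varphi(t)>\bar\varphi(t')$, we have $\varphi(t)=\bar\varphi(t)>\varphi(0)$. Hence $\varphi$ also has mean slope at least $3\gamma/8$ there, and $\varphi'(t)\ge\gamma/4$.

Let $w=x+t(z-x)$. Then $S(x)\subset S(w)$. For $y\in S(x)$, (1) gives
$$\langle\nabla f(w),z-y\rangle\ge\langle\nabla f(w),z-w\rangle=(1-t)\varphi'(t)\ge\gamma^2/16.$$
Query a vector $g$ within $\gamma^2/32$ of $\nabla f(w)$. Then $\|g\|\le2$ and $\langle g,z-y\rangle\ge2\rho$ on $S(x)$. The half-space $\{u:\langle g,u-z\rangle\le0\}$ has the required properties. ■

*Proof of Lemma 4(i):* Let $\rho=\gamma^2/64$ and $Y_0=Y$. At step $j$, apply Lemma 6 to $x$ and the centroid $z_j$ of $Y_j$. If it returns a half-space, call that half-space $W_j$. Otherwise *accept* $z_j$, and let $W_j$ be a closed half-space that contains $\mathbb B(p,\|z_j-p\|)$ and has $z_j$ on its boundary. Put $Y_{j+1}=Y_j\cap W_j$. By Lemma 1, after $O(\ln(1/\gamma))$ steps the volume is less than $\rho^m\operatorname{vol}Y$.

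Let $H$ be the set of $y\in Y$ such that $\mathbb B(y,\rho)\subset W_j$ for every step $j$ that was not accepted. This set is compact and convex, and it contains $S(x)\cap Y$. Let $y$ be its nearest point to $p$.

The set $y+\rho(Y-y)$ lies in $Y\cap\mathbb B(y,\rho)$ and has volume $\rho^m\operatorname{vol}Y$. Some point $y'$ of it therefore lies outside some $W_j$. By the definition of $H$, step $j$ was accepted. Hence
$$\|z_j-p\|<\|y'-p\|\le\operatorname{dist}(p,H)+\rho.$$
Return $H$ and the accepted point nearest to $p$. ■

The next lemma is the main step. It finds a better point even when $f$ is flat around the current one.

*Lemma 7:* Let $Y\subset X\cap\mathbb B(o,s)$ be a convex body, where $s\le1$. Let $x\in Y$ and $0<\epsilon\le1/2$. There is $\gamma\in(0,1/2]$, depending only on $\epsilon$ and $m$, with $\ln(1/\gamma)=O(\ln(1/\epsilon))$, for which the agents can compute $y\in Y$ such that
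$$f(x)>\min_Yf+\epsilon\quad\Longrightarrow\quad f(y)\le f(x)-2\gamma.\tag{13}$$
This takes $O(\ln^2(1/\epsilon))$ stages, each with $O(1+(s^2/\epsilon)^\alpha)$ queries of $O(\ln(1/\epsilon))$ bits.

*Proof:* Set
$$\lambda=\frac\epsilon8,\quad M=\Big(\frac3\lambda\Big)^{2m},\quad\eta=\frac{\lambda^2}{4M},\quad\beta=4\eta^2,\quad\zeta=\frac{\epsilon\eta}2,\quad\gamma=\frac{\zeta^2}4 .$$
Write $v=f(x)$, and let $y^*$ minimize $f$ on $Y$. The procedure below always returns a point of $Y$. In analyzing it, we assume that $f(y^*)<v-\epsilon$. Query a vector $g$ within $\zeta$ of $\nabla f(x)$.

*Case 1: $\langle g,w-x\rangle\ge2\eta$ for some $w\in Y$.* Then $\langle\nabla f(x),w-x\rangle\ge\eta$. By Lipschitz continuity, $(1-\epsilon)y^*+\epsilon w\in S(x)$. Hence (1) gives $\langle\nabla f(x),y^*-x\rangle\le-\epsilon\eta=-2\zeta$.

Let $w'$ minimize $\langle g,\cdot\rangle$ on $Y$. Then $\langle\nabla f(x),w'-x\rangle\le-\zeta$. By (4), the point $y=x+\zeta(w'-x)$ satisfies $f(y)\le v-\zeta^2/2=v-2\gamma$.

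*Case 2: there is no such $w$.* Then $\langle\nabla f(x),w-x\rangle\le3\eta$ on $Y$, and (4) gives
$$f\le v+\beta\quad\text{on }x+\eta(Y-x).\tag{14}$$

We first approximate the sublevel set by a polytope. Take a $\delta$-net of the sphere $\partial\mathbb B(o,2s)$, where $\delta^2=s\sqrt\epsilon/2$. It can be chosen with $O(1+(s/\delta)^{m-1})=O(1+(s^2/\epsilon)^\alpha)$ points. For all its points $p$ in parallel, run $\mathrm{Proj}(Y,x,p,\beta)$, and let $z_p$ be the returned point. Let $P$ be the convex hull of the $z_p$. By quasiconvexity, $f\le v+\beta$ on $P$. We claim that
$$\operatorname{dist}(y^*,P)\le\sqrt\epsilon/4+\beta.\tag{15}$$

Suppose that this distance is $a>0$. There is a unit vector $u$ with $\langle u,y^*-z\rangle\ge a$ for all $z\in P$. The ray from $y^*$ in direction $u$ meets the sphere at a distance $t\ge s$. Choose a net point $p=y^*+tu+e$ with $\|e\|\le\delta$. Since $y^*\in S(x)\cap Y$, (6) yields
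$$t+\langle u,e\rangle+a\le\|p-z_p\|\le\|tu+e\|+\beta\le t+\langle u,e\rangle+\frac{\delta^2}{2t}+\beta.$$
This proves (15).

Next, we build a list of points on which the average of $f$ is below $v$. Put $P'=(1-\lambda)P+\lambda x$ and $\theta=\lambda\eta$. Take $\lambda$-nets of $P'$ and of $Y$, each with at most $(3/\lambda)^m$ points. Let $\mathcal Z$ list the points $(1-\theta)q+\theta w$, with $q$ in the first net and $w$ in the second. It has at most $M$ entries.

Each entry is a convex combination of a point of $P$ and the point $x+\eta'(w-x)$, where
$$\eta'=\frac{\theta}{(1-\theta)\lambda+\theta}\le\eta.$$
By (14) and quasiconvexity, $f\le v+\beta$ on all of $\mathcal Z$.

By (15), there are net points with $\|q-y^*\|\le\sqrt\epsilon/4+\beta+2\lambda$ and $\|w-y^*\|\le\lambda$. Since $\beta\le\lambda$, they satisfy $\|q-w\|\le\sqrt\epsilon$. Moreover, $f(q)\le v+\beta$ and $f(w)\le v-7\epsilon/8$. By (5),
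$$f((1-\theta)q+\theta w)\le v+\beta-3\theta\epsilon/8=v+\beta-3M\beta.$$
The average of $f$ over $\mathcal Z$ is therefore at most $v-2\beta$.

Finally, split the list into two nearly equal parts, query the average on each, and keep the part with the smaller estimate. Repeat until one point $y$ remains. This takes at most $k=\lceil\log_2M\rceil$ steps. With precision $\beta/(2k)$, each step raises the average by at most $\beta/k$. Hence $f(y)\le v-\beta\le v-2\gamma$. The stated cost follows from Lemma 4(i). ■

*Proof of Lemma 4(ii):* Take $\gamma$ from Lemma 7, and put $\rho=\gamma^2/64$ and $Y_0=Y$. At step $j$, let $z_j$ be the centroid of $Y_j$. Apply Lemma 7 on $Y$, with $x=z_j$, to obtain $y_j$. Then apply Lemma 6 with $x=y_j$ and $z=z_j$.

If it certifies $f(z_j)\le f(y_j)+\gamma$, then (13) shows that $z_j$ is an $\epsilon$-minimizer, and we stop. Otherwise, intersect $Y_j$ with the returned half-space to obtain $Y_{j+1}$.

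A minimizer $y^*$ of $f$ on $Y$ belongs to every $S(y_j)$. Hence every $Y_j$ contains $y^*+\rho(Y-y^*)$, whose volume is $\rho^m\operatorname{vol}Y$. By Lemma 1, the procedure stops within $O(\ln(1/\epsilon))$ steps. ■

### B. Proof of Lemma 5

*The ellipsoids.* Choose a maximal set of unit vectors $u_1,\dots,u_N$ with pairwise distances at least $8\sqrt h$. The balls of radius $8\sqrt h$ around them cover the unit sphere. Their projections onto a hyperplane cover a unit ball of dimension $m-1$, so $N\ge(8\sqrt h)^{-(m-1)}$. Define
$$Q_j(w)=\langle u_j,w\rangle^2+h\|w\|^2,\qquad q_j(x)=Q_j\big(x-(1+3h)u_j\big),$$
$$E_j=\{q_j\le h^2\},\qquad U_j=\{q_j<4h^2\}.$$

A point $x\in U_j$ has the form $tu_j+y$, with $y\perp u_j$, $1+h<t<1+5h$, and $\|y\|^2<4h$. Writing $\hat x=x/\|x\|$, we obtain
$$1+h<\|x\|<1+7h,\qquad\|\hat x-u_j\|\le2\sqrt h.\tag{16}$$
If also $x'\in U_k$ with $k\ne j$, then $\|\hat x-\hat x'\|\ge4\sqrt h$. Hence
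$$\langle\hat x,x'\rangle\le(1+7h)(1-8h)<1.\tag{17}$$
In particular, the sets $U_j$ are disjoint and lie in $\mathbb B(0,2)$.

*The convex terms.* Let $C_A$ be the closed convex hull of $\mathbb B(0,1)$ and the sets $U_j$ with $j\in A$. The function $\operatorname{dist}(\cdot,C_A)^2$ is convex and has a 2-Lipschitz gradient. It vanishes on $U_j$ for $j\in A$.

Let $x\in U_j$ with $j\notin A$. By (17), $C_A$ lies in the half-space $\langle\hat x,\cdot\rangle\le1$, and it contains $\hat x$. Thus $\operatorname{dist}(x,C_A)^2=(\|x\|-1)^2$ on $U_j$. By (16), the second derivative of this function in direction $w$ is
$$2\langle\hat x,w\rangle^2+2\Big(1-\frac1{\|x\|}\Big)\big(\|w\|^2-\langle\hat x,w\rangle^2\big)\ge\langle\hat x,w\rangle^2+h\|w\|^2\ge\frac{Q_j(w)}9 .$$
The last step uses $\langle u_j,w\rangle^2\le2\langle\hat x,w\rangle^2+8h\|w\|^2$.

Let $D_A$ be the convolution of $\operatorname{dist}(\cdot,C_A)^2$ with a smooth probability density supported in $\mathbb B(0,h/2)$. Then $0\preceq\nabla^2D_A\preceq2I$, and $D_A$ vanishes near the origin. Since $E_j+\mathbb B(0,h/2)\subset U_j$, on $E_j$ we have
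$$D_A=0\ \text{ if }j\in A,\qquad w^T\nabla^2D_A\,w\ge Q_j(w)/9\ \text{ if }j\notin A.\tag{18}$$

*The wells.* Let $\phi(t)=\max\{1-t,0\}^3$, and put
$$\omega_j=\frac{h^2}{54}\,\phi(q_j/h^2),\qquad\omega=\sum_j\omega_j .$$
Each $\omega_j$ is $C^2$ and is supported in $E_j$. With $t=q_j/h^2\in[0,1]$,
$$54\,w^T\nabla^2\omega_j\,w=6(1-t)\frac{\langle\nabla q_j,w\rangle^2}{h^2}-6(1-t)^2Q_j(w).$$
The Cauchy–Schwarz inequality gives $\langle\nabla q_j,w\rangle^2\le4th^2Q_j(w)$. The right side is therefore a difference of two numbers in $[0,6Q_j(w)]$, and
$$|w^T\nabla^2\omega_j\,w|\le Q_j(w)/9.\tag{19}$$
Part (i) follows from these bounds, the disjointness of the $E_j$, and the identities $\|\nabla^2q_j\|=2(1+h)$ and $\|\nabla q_j(0)\|=2(1+h)(1+3h)$.

*The sum.* Let $A\cap A'=\{k\}$, and put
$$F=D_A+D_{A'}-\sum_{j\ne k}\omega_j .$$
Every $j\ne k$ is missing from $A$ or from $A'$. By (18) and (19), $F$ is convex on $\mathbb R^m$. It vanishes on $E_k$, which has nonempty interior, so $F\ge0$ everywhere.

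The function $G=F+\gamma q_k$ is strongly convex with modulus $2\gamma h$. It equals $\gamma q_k$ on $E_k$ and exceeds $\gamma h^2$ outside $E_k$. Consequently,
$$f:=D_A+D_{A'}-\omega+\gamma q_k=\psi\circ G,\qquad\psi(t)=t-\frac{h^2}{54}\,\phi\Big(\frac t{\gamma h^2}\Big).$$
Since $\psi'\ge1$, the condition $\langle\nabla f(x),y-x\rangle\ge0$ implies $\langle\nabla G(x),y-x\rangle\ge0$. Then
$$f(y)-f(x)\ge G(y)-G(x)\ge\gamma h\|y-x\|^2,$$
so $f$ is strongly pseudoconvex. Finally, $\min f=\psi(0)=-h^2/54$, and $f=G>0$ outside $E_k$. ■
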